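# Point identification of triangle-free graphical models with measurement error: A sharp threshold and false discovery control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the graph of a Gaussian graphical model can be recovered from data with additive measurement errors of unknown variance. Let $\lambda$ be the smallest eigenvalue of the observed covariance, and let $\delta_-$ and $\delta_+$ be the smallest and largest error variances. We prove that the graph is point identified among triangle-free models satisfying $\delta_+-\delta_-<2(\sqrt2-1)(\lambda-\delta_-)$. The result holds for every parameter value and every degree, and the constant $2(\sqrt2-1)$ is sharp. In particular, it covers equal error variances of any size, as well as arbitrary unequal variances below $0.828\lambda$. In the latter case we also show that, for general graphs, two explanations of the data can disagree at a node only through a triangle at that node. For each of these two cases we give an estimator. With Gaussian errors and known bounds on the degree and the spectrum, both estimators control the false discovery rate on triangle-free graphs in finite samples. When those bounds are fixed, they run in polynomial time and recover a graph on $p$ nodes with minimum edge strength $\beta$ from $O(\beta^{-2}\log p)$ observations.

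## 1 INTRODUCTION

Measurement error changes conditional independence. A noisy copy of a variable does not screen off its neighbors from one another, so the graph of the observed data usually has many more edges than the graph of scientific interest. If the error variances are known, they can be subtracted. Often they are not known.

Mingelgrin and Wang (2026) approach this problem through partial identification. They assume a common error level with a known upper bound, and they report an edge when no level below the bound makes its partial correlation vanish. This controls the false discovery rate (FDR) asymptotically in fixed dimension. However, some true edges cannot be discovered at any sample size, and their simulations show a substantial loss of power when no informative bound is available. They leave unequal error levels and high dimensions as open problems.

We ask how much of the graph is actually lost, and we find that the loss is tied to triangles. Misjudging the error at a node tends to connect its neighbors, and each new connection closes a triangle. The difficulty is that contributions from different nodes can cancel. We show that, up to a sharp threshold, no cancellation can turn one triangle-free graph into another.

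Our first contribution is an identification theorem. Under the common-level model of Mingelgrin and Wang, the graph is identified among triangle-free graphs with no bound on the error. This class contains all trees, square lattices and bipartite graphs. Identification persists when the error levels differ, provided that their spread is below an explicit threshold. Beyond the threshold it fails on four nodes. The theorem requires no genericity, sparsity or weak dependence, and it holds even when the error variances are themselves unidentified.

Our second contribution is a pair of estimators. The first allows a different error variance for every variable, subject to a bound, and its guarantees apply at every node that lies in no triangle. The second assumes a common error variance and a triangle-free graph, and allows any error level. For fixed degree and conditioning, both need the same order of sample size as estimation from clean data.

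## 2 PRELIMINARIES

Let $V=\{1,\dots,p\}$. For a symmetric matrix $A$, the graph $G(A)$ has an edge $u-v$ when $u\ne v$ and $A_{uv}\neq0$. We write $A_D$ for the diagonal part of $A$ and $\operatorname{off}(A)=A-A_D$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, so $\|\operatorname{off}(A)\|\le2\|A\|$. The largest absolute entry of $A$ is $\|A\|_{\max}$. The letter $C$ denotes absolute constants.

Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and $\Omega=\Sigma^{-1}$. The conditional independence graph (CIG) of $X$ is $G=G(\Omega)=(V,E)$. A triangle is a set of three mutually adjacent nodes. The FDR of an estimate $\hat E$ is $\mathbb E[|\hat E\setminus E|/\max\{|\hat E|,1\}]$, which is at most $P(\hat E\not\subseteq E)$.

Most corrections for measurement error take the error law as known or estimable (Saeed et al., 2020; Byrd et al., 2021). With unknown errors, the closest results concern trees. Nikolakakis et al. (2019) learn trees under a common noise level. Katiyar et al. (2019) show that unequal errors leave a tree identified up to exchanges of leaves with their neighbors. They also remove this ambiguity using side information, including a noise bound together with a lower bound on the smallest eigenvalue. Our condition is of that kind. Casanellas et al. (2024) extend the theory for trees using phylogenetic methods.

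For graphs with cycles and unrestricted error variances, Zahin et al. (2022) recover an equivalence class that leaves the edges inside each biconnected block undetermined. A square lattice is a single such block. Leonelli (2026) describes the edges created by a generic change of variances. Our question concerns the exceptional changes at which entries cancel. Simultaneous zero patterns in a positive definite matrix and its inverse, which arise in Lemma 1, are studied by Boege et al. (2023).

## 3 PROPOSED METHODOLOGY

We first state the model and the identification results, and then describe the two estimators. Proofs are in Appendix A.

### 3.1 ASSUMED MODEL

**Assumption 1.** *We observe i.i.d. copies of $W=X+U$, where $U$ is independent of $X$ and has mean zero and diagonal covariance $D$. Thus $\Theta=\operatorname{cov}(W)=\Sigma+D$.*

An *explanation* of $\Theta$ is a diagonal matrix $D'\succeq0$ with $\Sigma'=\Theta-D'\succ0$. Its graph is $G(\Omega')$, where $\Omega'=\Sigma'^{-1}$. Put
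$$\lambda=\lambda_{\min}(\Theta),\qquad \theta_*=2(\sqrt2-1)\approx0.828,\qquad \rho=\frac1{1-\theta_*}=3+2\sqrt2 .$$

**Assumption 2.** *With $\delta_-=\min_jD_{jj}$ and $\delta_+=\max_jD_{jj}$,*
$$\delta_+-\delta_-<\theta_*(\lambda-\delta_-).\tag{1}$$

Since $\Sigma\succ0$, we always have $\lambda>\delta_-$. Hence Assumption 2 holds in each of the following cases:

(a) $D=\delta I$ for any $\delta\ge0$;

(b) the $D_{jj}$ are arbitrary numbers in $[0,\theta_*\lambda)$.

Rescaling the variables does not change the CIG, so we may instead impose (1) after standardizing $W$. On that scale $\Theta$ is a correlation matrix and $D_{jj}$ is the proportion of variance due to error. Case (a) on the two scales gives the two error models of Mingelgrin and Wang (2026). Their procedure accepts bounds up to $\lambda$, and case (b) allows unequal errors over about 83% of that range.

### 3.2 POINT IDENTIFICATION

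The main theorem rests on two lemmas. The first handles explanations that differ by a common amount, however large.

**Lemma 1.** *Let $\Sigma$ and $\Sigma'=\Sigma+tI$ be positive definite, and let $G(\Omega)$ be triangle-free with maximum degree at most $\Delta$. Let $\tilde\Omega$ be a symmetric matrix with a triangle-free graph. If $G(\tilde\Omega)$ omits an edge of $G(\Omega)$, then it omits an edge $u-v$ with*
$$|\Omega_{uv}|\le10(\Delta+1)\,\|I+t\Omega\|^2\,\|\Omega'-\tilde\Omega\| .$$

The second allows one explanation to assign more error to some variables and less to others. It works at a single node.

**Lemma 2.** *Let $\Sigma=\Sigma_0+S$ and $\Sigma'=\Sigma_0+S'$, where $\Sigma_0\succeq0$ and $S,S'$ are diagonal with positive entries $s_j,s_j'$. Let $q_{\min}$ and $q_{\max}$ be the smallest and largest of the numbers $1,s_1'/s_1,\dots,s_p'/s_p$. Suppose that*
$$e^{4g}:=q_{\max}/q_{\min}<\rho^2,$$
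*or equivalently $\cosh g<\sqrt2$. Put $T=S'-S$ and $L=\max\{\|\Omega\|,\|\Omega'\|\}$.*

*Let $N$ be the set of neighbors of $u$ in $G(\Omega)$ and let $R\subseteq V\setminus\{u\}$. If no edge from $u$ to $N\setminus R$ lies in a triangle of $G(\Omega)$, then*
$$\|\Omega_{N\setminus R,u}\|+\|\Omega'_{R\setminus N,u}\|\le\frac{C(1+L\|T\|)^2}{\sqrt2-\cosh g}\Big(\|\Omega'_{V\setminus(R\cup\{u\}),u}\|+\|\Omega'_{R\setminus N,\,R\cap N}\|\Big).\tag{2}$$

**Theorem 1.** *Any two explanations of $\Theta$ that satisfy Assumption 2 and have triangle-free graphs have the same graph. They also give the same sign to every partial correlation.*

*The constant is sharp. For every $\theta>\theta_*$, on either scale, some $4\times4$ matrix $\Theta$ has two explanations whose error variances all lie in $[0,\theta\lambda)$ and whose graphs are different four-cycles.*

Under a bound on the error, the result localizes and applies to all graphs.

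**Theorem 2.** *Let $G$ and $G'$ be the graphs of two explanations of $\Theta$ whose error variances all lie in $[0,\theta_*\lambda)$. Suppose that a node $u$ has different neighbors in $G$ and $G'$. Then some edge at $u$ belongs to exactly one of the two graphs and lies in a triangle of that graph. In particular, if $G$ and $G'$ have the same triangles, then $G=G'$.*

### 3.3 GRAPH ESTIMATION WITH UNEQUAL ERRORS

Let $\Delta\ge1$ be a bound on the degree and put $k=\Delta^2+1$. Our guarantees hold on the event
$$\mathcal E=\big\{\|(\hat\Theta-\Theta)_{ZZ}\|\le\epsilon\ \text{ for all }Z\subseteq V\text{ with }|Z|\le2k\big\}.$$

Suppose that the errors are Gaussian and $\hat\Theta=n^{-1}\sum_iW_iW_i^\top$. The singular values of an $n\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). A union bound therefore gives $P(\mathcal E)\ge1-\alpha$ whenever
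$$\epsilon\ge\|\Theta\|(2\gamma+\gamma^2),\qquad \gamma=\sqrt{2k/n}+\sqrt{2\log(2p^{2k}/\alpha)/n}.\tag{3}$$
On the standardized scale, five times this value suffices for the sample correlation matrix, provided that $\gamma'=2\gamma+\gamma^2\le1/2$. Indeed, rescaling by the sample variances gives an error of at most $\|\Theta\|\{(1+\gamma')^3-1\}$.

Following Mingelgrin and Wang (2026), we keep an edge only if every explanation compatible with the data contains it. We apply this principle to whole neighborhoods, and we require them to be free of triangles. Checking a candidate against small supersets is a device used for clean data by Bresler et al. (2013) and Misra et al. (2020).

> **Algorithm 1: Unequal errors**
>
> **Input:** $\hat\Theta$, $\Delta$, $\epsilon$, an error bound $\delta_{\max}$, and $\lambda_0$ with $\delta_{\max}<\lambda_0\le\lambda$. Put $L_0=1/(\lambda_0-\delta_{\max})$.
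>
> For each node $u$:
>
> 1. List all triples $(R,Z_0,D')$ with $u\notin R$, $R\cup\{u\}\subseteq Z_0$ and $|Z_0|\le k$. Here $D'$ is diagonal, vanishes outside $Z_0$, and has entries that are multiples of $\epsilon$ in $[0,\delta_{\max}]$.
> 2. Accept a triple if, for every $Z\supseteq Z_0$ with $|Z|\le2k$, the inverse $\hat\Omega^Z$ of $(\hat\Theta-D')_{ZZ}$ exists and satisfies
> $$\|\hat\Omega^Z_{Z\setminus(R\cup\{u\}),u}\|\le8L_0^2\epsilon,\qquad\|\operatorname{off}(\hat\Omega^Z_{RR})\|\le8L_0^2\epsilon .$$
> 3. Let $\hat N(u)$ be the intersection of the accepted sets $R$, or the empty set if there are none.
>
> **Return** $\hat E=\{u-v: v\in\hat N(u)\text{ and }u\in\hat N(v)\}$.

The algorithm takes $\{p(1+\delta_{\max}/\epsilon)\}^{O(\Delta^2)}$ operations. It never searches over all $p$ error variances at once.

**Theorem 3.** *Suppose that Assumption 1 holds, $G$ has maximum degree at most $\Delta$, and $D_{jj}\le\delta_{\max}=\theta\lambda_0$ for all $j$, where $\theta<\theta_*$. Let $4L_0\epsilon\le1$. There is a constant $C_\theta$, depending only on $\theta$, such that on $\mathcal E$ the output of Algorithm 1 satisfies the following.*

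*(a) Both endpoints of any edge in $\hat E\setminus E$ lie in triangles of $G$.*

*(b) If neither $u$ nor $v$ lies in a triangle and $|\Omega_{uv}|>C_\theta\,\epsilon/\lambda_0^2$, then $u-v\in\hat E$.*

*In particular, if $G$ is triangle-free and $P(\mathcal E)\ge1-\alpha$, then the FDR is at most $\alpha$.*

For fixed $\theta$ and $\alpha$ and a bounded spectrum, (3) shows that the detection threshold is of order $\Delta\sqrt{\log p/n}$.

### 3.4 GRAPH ESTIMATION WITH A COMMON ERROR LEVEL

With a common error variance, a one-dimensional search suffices. The running time is then polynomial in $p$ and the grid size, whatever the degree. Step 1 below uses the CLIME constraints of Cai et al. (2011).

> **Algorithm 2: Common error level**
>
> **Input:** $\hat\Theta$, $\Delta$, $\epsilon$, and $K\ge1$ with $K^{-1}I\preceq\Omega\preceq KI$. Put $m=(\Delta+1)K$.
>
> For each multiple $d$ of $\epsilon$ in $[0,\hat\Theta_{11}+\epsilon]$:
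>
> 1. For each $j$, use linear programming to find $\hat\omega_j$ with $\|\hat\omega_j\|_1\le m$ and $\|(\hat\Theta-dI)\hat\omega_j-e_j\|_\infty\le2m\epsilon$. Discard $d$ if some program is infeasible.
> 2. For $i\le j$, set $\tilde\Omega_{ij}=\tilde\Omega_{ji}=(\hat\omega_j)_i$ if this exceeds $4m^2\epsilon$ in absolute value, and zero otherwise.
> 3. Accept $d$ if $G(\tilde\Omega)$ is triangle-free with maximum degree at most $\Delta$, the eigenvalues of $\tilde\Omega$ lie in $[1/(2K),2K]$, and $\|(\hat\Theta-dI)\tilde\Omega-I\|_{\max}\le18m^3\epsilon$.
>
> **Return** the intersection $\hat E$ of the accepted edge sets, or the empty set if there are none.

**Theorem 4.** *Suppose that Assumption 1 holds with $D=\delta I$ for some $\delta\ge0$. Let $G$ be triangle-free with maximum degree at most $\Delta$, let $K^{-1}I\preceq\Omega\preceq KI$, and let $\epsilon\le1/(160m^7)$. Then Algorithm 2 returns $\hat E\subseteq E$ on $\mathcal E$, so its FDR is at most $1-P(\mathcal E)$. If also $|\Omega_{uv}|>Cm^{12}\epsilon$ for every edge, then $\hat E=E$ on $\mathcal E$.*

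We have not optimized the power of $m$. For fixed $\Delta$, $K$, $\|\Theta\|$ and $\alpha$, a graph with minimum edge strength $\beta$ is recovered from $O(\beta^{-2}\log p)$ observations. This order is necessary even without measurement error, as the standard Fano argument over single-edge graphs shows (see Wang et al., 2010).

## 4 EXAMPLES

### 4.1 TRIANGLES CANNOT BE ALLOWED

Let $G$ be the path $1-2-3$ and let $D=\delta I$, with $\delta>0$ arbitrarily small. Then
$$\Theta^{-1}=\delta^{-1}\{I-(I+\delta\Omega)^{-1}\}.\tag{4}$$
The inverse of a positive definite matrix whose graph is a path has no zero entries. Hence $D'=0$ explains the same data with a triangle. A class of graphs that is closed under edge deletion and contains a graph with a triangle contains both of these graphs, up to labels and isolated nodes. So the triangle-free graphs form the largest such class in which the graph is identified for every parameter value.

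### 4.2 AN EDGE THAT EDGEWISE TESTS CANNOT FIND

Take the path $1-2-3-4$ with $D=\delta I$ and $\delta>0$. By (4), $(\Theta^{-1})_{14}\ne0$. Now close the cycle by giving $\Omega_{14}$ a sufficiently small value of the opposite sign. Then $((\Theta-dI)^{-1})_{14}$ changes sign between $d=0$ and $d=\delta$. The composite null hypothesis of Mingelgrin and Wang (2026) is therefore true for this edge under every valid error bound. By Theorem 1, the explanation that removes the edge contains a triangle. Algorithm 2 rejects that explanation and recovers the edge once $n$ is large enough.

### 4.3 THE ERROR LEVEL NEED NOT BE IDENTIFIED

Let $A$ be the adjacency matrix of a four-cycle with one edge negated, so that $A^2=2I$. Let $\Omega=I+A/2$ and $D=\delta I$. Every admissible matrix $(\Theta-dI)^{-1}$ is a linear combination of $I$ and $A$. Thus all admissible error levels give the same graph, and Theorem 1 could not be proved by first identifying $\delta$.

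## 5 DISCUSSION

Among triangle-free models, unknown measurement error does not affect identification of the graph until the spread of the error variances reaches the threshold in (1). A common error level needs no bound at all. For general graphs with error variances below $\theta_*\lambda$, Theorem 2 shows that every disagreement between explanations involves a triangle.

These guarantees use a structural assumption that the edgewise procedure of Mingelgrin and Wang (2026) does not need. Algorithm 1 may report a false edge between two nodes that both lie in triangles, so edgewise sensitivity analysis remains useful in clustered parts of a network.

Several questions remain. Our estimators cover cases (a) and (b) of Assumption 2, but not the whole range in (1). The running time of Algorithm 1 is polynomial only for fixed degree. We have also not determined the optimal dependence of the sample size on the degree or on the distance to the threshold.

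## A PROOFS

### A.1 PROOF OF LEMMA 1

*Proof.* The claim is immediate if $t=0$, so let $t\neq0$. The matrix $I+t\Omega=\Omega\Sigma'$ is positive definite because its factors are positive definite and commute. Its inverse is $I-t\Omega'$. Let $\Lambda=(I+t\Omega)_D$ and define
$$A=\Lambda^{-1/2}(I+t\Omega)\Lambda^{-1/2}=I+F,\qquad B=A^{-1}=B_D+Y,$$
$$\tilde Y=-t\Lambda^{1/2}\operatorname{off}(\tilde\Omega)\Lambda^{1/2},\qquad \Xi=Y-\tilde Y,\qquad\phi=\|\Xi\| .$$
Then $F$ and $\tilde Y$ have zero diagonals and graphs $G=G(\Omega)$ and $H=G(\tilde\Omega)$. Also
$$|F_{uv}|\ge|t||\Omega_{uv}|/\|\Lambda\|,\qquad\phi\le2|t|\|\Lambda\|\|\Omega'-\tilde\Omega\|,\qquad\|\Lambda\|\le\|I+t\Omega\| .$$
With $r=\Delta+1$, it therefore suffices to find an omitted edge with $|F_{uv}|\le5r\phi$.

Since $A$ is a correlation matrix, $|F_{uv}|<1$, $\|A\|\le r$ and $B_D\succeq I$. In particular, we may assume $\phi\le1/2$. Write $F=F_0+F_1$, where $F_0$ carries the edges common to $G$ and $H$, and $F_1$ carries the omitted edges. Let $V_1$ be the set of endpoints of omitted edges and put $\xi^2=\operatorname{tr}(F_1^2)/|V_1|$. The weakest omitted edge has $|F_{uv}|\le\xi$. We bound $\operatorname{tr}(\tilde YF^2)$ from both sides.

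*Lower bound.* Fix $u$. Let $x$, $y$ and $w$ be column $u$ of $F$, $Y$ and $F^2$ with coordinate $u$ removed, and let $A_0$ be $A$ with row and column $u$ removed. Then $y=-B_{uu}A_0^{-1}x$ and $w=(A_0-I)x$. Since $G$ has no triangle, $w^\top x=(F^3)_{uu}=0$. Hence
$$y^\top w=B_{uu}\,w^\top(x-A_0^{-1}x)=B_{uu}\,w^\top A_0^{-1}w\ge\|w\|^2/r ,$$
and so
$$(\tilde YF^2)_{uu}\ge\|w\|^2/r-\phi\|w\|\ge-r\phi^2/4 .$$
This entry vanishes unless $G$ has a path $u-j-v$ with $u-v$ in $H$. As $H$ has no triangle, such a path contains an omitted edge, so $j\in V_1$. At most $r|V_1|$ nodes $u$ are adjacent to $V_1$ in $G$. Thus
$$\operatorname{tr}(\tilde YF^2)\ge-|V_1|r^2\phi^2/4 .\tag{5}$$

*Upper bound.* We have $F^2=F_0^2+FF_1+F_1F-F_1^2$. Since $H$ has no triangle, $\operatorname{tr}(\tilde YF_0^2)=0$. Since the supports are disjoint, $\operatorname{tr}(\tilde YF_1)=0$. Therefore
$$\operatorname{tr}(\tilde YF^2)=2\operatorname{tr}(\tilde YAF_1)-\operatorname{tr}(\tilde YF_1^2).$$
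Substitute $\tilde Y=B-B_D-\Xi$, and use $\operatorname{tr}(BAF_1)=0$ and $\operatorname{tr}(B_DAF_1)=\operatorname{tr}(B_DF_1^2)$. This gives
$$\operatorname{tr}(\tilde YF^2)=-\operatorname{tr}\{(B+B_D-\Xi)F_1^2\}-2\operatorname{tr}(\Xi AF_1)\le|V_1|\big(-\xi^2/2+2r\phi\xi\big).\tag{6}$$
Here we used $B+B_D-\Xi\succeq I/2$ and the fact that $F_1$ has $|V_1|$ nonzero columns.

By (5) and (6), $\xi^2\le4r\phi\xi+r^2\phi^2/2$, so $\xi\le5r\phi$. □

### A.2 PROOF OF LEMMA 2

*Proof.* Both sides of (2) are continuous in $S'$, so we may assume that every entry $t_j=s_j'-s_j$ is nonzero. Write $q_{\min}=e^{2(h-g)}$ and $q_{\max}=e^{2(h+g)}$. Then
$$|h|\le g<g_*:=\log(1+\sqrt2),\qquad\sinh g_*=1,\qquad\cosh g_*=\sqrt2,\qquad e^{2g_*}=\rho .$$

*Step 1: two linear equations.* Put $P_u=1-t_u\Omega'_{uu}$ and $Q_u=1+t_u\Omega_{uu}$. The identities $\Omega-\Omega'=\Omega T\Omega'=\Omega'T\Omega$ give, for $v\ne u$,
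$$P_u\Omega_{vu}=\sum_{j\ne u}(I+\Omega T)_{vj}\Omega'_{ju},\qquad Q_u\Omega'_{vu}=\sum_{j\ne u}(I-\Omega'T)_{vj}\Omega_{ju}.\tag{7}$$
Let $x=\Omega_{N\setminus R,u}$ and $y=\Omega'_{R\setminus N,u}$, extended by zeros to $\mathbb R^p$. Their supports are disjoint. By hypothesis, $\Omega_{N\setminus R,N\cap R}=0$. Hence (7) gives
$$P_ux=\Omega Ty+f\ \text{ on }N\setminus R,\qquad Q_uy=-\Omega'Tx+f'\ \text{ on }R\setminus N.\tag{8}$$
Here $f$ collects the terms with $j\notin R\cup\{u\}$, and $f'$ collects those with $j\in R\cap N$. Writing $\eta$ for the sum in parentheses on the right of (2),
$$\|f\|+\|f'\|\le(1+L\|T\|)\eta.\tag{9}$$

*Step 2: a lower bound on $P_uQ_u$.* We have $1/\Omega_{uu}=s_u+\sigma$, where
$$\sigma=\min_{z:\,z_u=1}\Big\{z^\top\Sigma_0z+\sum_{j\ne u}s_jz_j^2\Big\}\ge0 .$$
Likewise $1/\Omega'_{uu}=s_u'+\sigma'$, and $q_{\min}\sigma\le\sigma'\le q_{\max}\sigma$. Thus
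$$P_u=\frac{s_u+\sigma'}{s_u'+\sigma'},\qquad Q_u=\frac{s_u'+\sigma}{s_u+\sigma},\qquad1-P_uQ_u=\frac{(s_u'-s_u)(\sigma-\sigma')}{(s_u+\sigma)(s_u'+\sigma')} .\tag{10}$$
In particular, $P_u,Q_u\ge\rho^{-2}$. We claim that
$$\sqrt{P_uQ_u}\ge\cosh h/\cosh g.\tag{11}$$
This is clear if $P_uQ_u\ge1$. Otherwise $q=s_u'/s_u$ and $q'=\sigma'/\sigma$ lie on opposite sides of $1$. The last denominator in (10) is at least $s_u\sigma(\sqrt q+\sqrt{q'})^2$, so
$$P_uQ_u\ge1-\frac{(q-1)(1-q')}{(\sqrt q+\sqrt{q'})^2}=\Big(\frac{1+\sqrt{qq'}}{\sqrt q+\sqrt{q'}}\Big)^2 .$$
The right side decreases as $q$ and $q'$ move away from $1$. At the endpoints $q_{\min}$ and $q_{\max}$ it equals $(\cosh h/\cosh g)^2$. This proves (11).

*Step 3: an upper bound on the coupling.* Let $q_\pm=e^{2(h\pm g_*)}$, so that $q_-<1<q_+$. Let $\mathsf q$ be the diagonal matrix with entry $q_+$ where $t_j>0$ and $q_-$ where $t_j<0$. Put $\Phi=|T|\mathsf q^{-1/2}$ and $\Psi=|T|\mathsf q^{1/2}$. We claim that, for vectors with disjoint supports,
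$$x^\top(\Phi\Omega T-T\Omega'\Psi)y\le\sqrt2\cosh h\;\|\Phi^{1/2}x\|\,\|\Psi^{1/2}y\| .\tag{12}$$

We first represent $\Omega$ and $\Omega'$ by projections. The diagonal matrix $\bar S=T(\mathsf q-I)^{-1}$ satisfies $0\prec\bar S\preceq S$. Thus $\bar\Sigma=\Sigma-\bar S\succeq0$, and $\Sigma'=\bar\Sigma+\mathsf q\bar S$. Choose $\pi\in(0,1)$ with $\pi q_++(1-\pi)q_-=1$, and define
$$M=\begin{pmatrix}\bar S^{1/2}\\ \sqrt\pi\,\bar\Sigma^{1/2}\\ \sqrt{1-\pi}\,\bar\Sigma^{1/2}\end{pmatrix},\qquad\hat{\mathsf q}=\operatorname{diag}(\mathsf q,\,q_+I,\,q_-I).$$
Then $M^\top M=\Sigma$ and $M^\top\hat{\mathsf q}M=\Sigma'$. Hence
$$\Pi=M\Omega M^\top,\qquad\Pi'=\hat{\mathsf q}^{1/2}M\Omega'M^\top\hat{\mathsf q}^{1/2}$$
are the orthogonal projections of $\mathbb R^{3p}$ onto the column spaces of $M$ and $\hat{\mathsf q}^{1/2}M$.

Let $J=\operatorname{sign}(\hat{\mathsf q}-I)$ and $\tau=|\hat{\mathsf q}^{1/2}-\hat{\mathsf q}^{-1/2}|$. On the first $p$ coordinates, $\Phi=\tau\bar S$, $\Psi=\tau\mathsf q\bar S$ and $T=J\tau\mathsf q^{1/2}\bar S$. It follows that $\Phi^{-1/2}(\Phi\Omega T-T\Omega'\Psi)\Psi^{-1/2}$ is the upper left $p\times p$ block of
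$$\mathcal K=\tau^{1/2}(\Pi J-J\Pi')\tau^{1/2}.$$

Write $c=\cosh h$ and $s=\sinh h$, so that $|s|<1$. The diagonal entries of $\tau$ are $\tau_\pm=2(c\pm\sqrt2s)$, according to the sign in $J$, and $\tau_+\tau_-=4(1-s^2)$. Let $a=\sqrt2c-2|s|>0$. Adding a diagonal matrix does not change a bilinear form on vectors with disjoint supports. So (12) follows from
$$\|\mathcal K+aI+2sJ\|\le\sqrt2c .\tag{13}$$

To prove (13), we use the classical decomposition of a pair of subspaces (Halmos, 1969). Choose an orthonormal basis $z_1,\dots,z_p$ of the column space of $M$ with $z_i^\top Jz_l=0$ for $i\ne l$. The spaces $\operatorname{span}(z_i,Jz_i)$ are mutually orthogonal. Each is invariant under $J$, $\tau$, $\Pi$ and $\Pi'$, because $\tau$ and $\hat{\mathsf q}^{1/2}$ are linear combinations of $I$ and $J$. On the one-dimensional spaces, and on the orthogonal complement of their total span, $\mathcal K=0$. There (13) holds because $a+2|s|=\sqrt2c$.

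On a two-dimensional space, choose an orthonormal basis in which $J=\operatorname{diag}(1,-1)$. Then $\Pi$ and $\Pi'$ project onto lines at angles $\psi,\psi'\in(0,\tfrac{\text{π}}{2})$ with $\tan\psi=\rho\tan\psi'$. Since $(\rho-1)/(\rho+1)=1/\sqrt2$,
$$\sin(\psi-\psi')=\sin(\psi+\psi')/\sqrt2 .$$
Put $\zeta=\sin^2(\psi+\psi')\in[0,1]$. Direct multiplication gives
$$\Pi J-J\Pi'=\begin{pmatrix}\mu&-\nu\\ \nu&\mu\end{pmatrix},\qquad\mu=\cos^2\psi-\cos^2\psi',\qquad\nu=\sin(\psi+\psi')\cos(\psi-\psi').$$
Thus $\mu=-\zeta/\sqrt2$ and $\nu^2=\zeta-\zeta^2/2$, and on this space
$$\mathcal K+aI+2sJ=\begin{pmatrix}a-\sqrt2c\zeta&-\nu\sqrt{\tau_+\tau_-}\\ \nu\sqrt{\tau_+\tau_-}&a-\sqrt2c\zeta\end{pmatrix}+2s(1-\zeta)J .$$
The first matrix is a multiple of a rotation. Using $c^2=1+s^2$, its squared norm is
$$(a-\sqrt2c\zeta)^2+4(1-s^2)(\zeta-\zeta^2/2)=(a+2|s|\zeta)^2 .$$
The sum therefore has norm at most $a+2|s|\zeta+2|s|(1-\zeta)=\sqrt2c$. This proves (13) and (12).

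*Step 4: conclusion.* Let $\mathcal Q=P_u\,x^\top\Phi x+Q_u\,y^\top\Psi y$. Take inner products of the two equations in (8) with $\Phi x$ and $\Psi y$, and add them. By (11), (12) and the arithmetic–geometric mean inequality,
$$\mathcal Q\le\frac{\cosh g}{\sqrt2}\,\mathcal Q+x^\top\Phi f+y^\top\Psi f' .$$
Both $\Phi$ and $\Psi$ lie between $\rho^{-1}|T|$ and $\rho|T|$, and $P_u,Q_u\ge\rho^{-2}$. Consequently
$$\big\||T|^{1/2}x\big\|+\big\||T|^{1/2}y\big\|\le\frac{C\|T\|^{1/2}}{\sqrt2-\cosh g}\,(\|f\|+\|f'\|).$$
Substituting this into the right sides of (8) and applying (9) gives (2). □

### A.3 PROOFS OF THEOREMS 1 AND 2

*Proof of identification.* For two explanations $D,D'$ satisfying (1), set
$$\Sigma_0=\Theta-\lambda I,\qquad S=\lambda I-D,\qquad S'=\lambda I-D' .$$
Condition (1) says that the $s_j$ are positive and $\max_js_j/\min_js_j<\rho$. The same holds for the $s_j'$. Hence the ratios $s_j'/s_j$ differ from one another by a factor less than $\rho^2$.

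Suppose first that all ratios exceed $1$, or that all are below $1$. After rescaling the variables by $|T|^{-1/2}$, we have $\Sigma'=\Sigma\pm I$. Lemma 1 with $\tilde\Omega=\Omega'$ shows that $G(\Omega')$ contains every edge of $G(\Omega)$. By symmetry, the graphs are equal.

Otherwise, $1$ lies between the smallest and largest ratios, so Lemma 2 applies. For each $u$, let $R$ be its set of neighbors in $G(\Omega')$. The right side of (2) is zero, so $N=R$.

Now let $u-v$ be an edge of the common graph. Since $u$ and $v$ have no common neighbor, (7) reduces to $P_u\Omega_{vu}=Q_v\Omega'_{vu}$. The formulas (7) and (10) hold for all positive $S,S'$, so $P_u,Q_v>0$. Thus the signs agree. □

*Proof of Theorem 2.* Use the same decomposition. All ratios $s_j'/s_j$ now lie in $(1/\rho,\rho)$, so the condition on $g$ in Lemma 2 holds. Let $N$ and $R$ be the neighbors of $u$ in $G$ and $G'$. Suppose that no edge from $u$ to $N\setminus R$ lies in a triangle of $G$, and no edge from $u$ to $R\setminus N$ lies in a triangle of $G'$. Then (2) applies and its right side is zero, so $N=R$. For the last statement, an edge in a triangle shared by both graphs belongs to both graphs. □

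*Proof of sharpness.* Let $1/\sqrt2<a<1$, $b=\sqrt{1-a^2}$ and $z>0$, with $be^z<a$. Define
$$B=\begin{pmatrix}\cosh z&\sinh z\\ \sinh z&\cosh z\end{pmatrix},\qquad\Omega=\begin{pmatrix}aI&bB\\ bB&aI\end{pmatrix}\succ0,$$
$$D=\operatorname{diag}(1,1,0,0),\qquad D'=\operatorname{diag}(0,0,1,1),\qquad\Theta=\Omega^{-1}+D .$$
With $T=D-D'=T^{-1}$, we have $(\Theta-D')^{-1}=T-T(\Omega+T)^{-1}T$. Since $I+B^2=2\cosh(z)B$, this equals
$$\Omega'=\begin{pmatrix}I-\dfrac{B^{-1}}{2(1+a)\cosh z}&\dfrac{I}{2b\cosh z}\\[2ex] \dfrac{I}{2b\cosh z}&\dfrac{B^{-1}}{2(1-a)\cosh z}-I\end{pmatrix}.$$
Thus $G(\Omega)$ is the cycle $1-3-2-4-1$, and $G(\Omega')$ is the cycle $1-2-4-3-1$.

At $z=0$, the matrix $\Theta$ consists of two copies of
$$\begin{pmatrix}a&b\\ b&a\end{pmatrix}^{-1}+\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$
As $a\downarrow1/\sqrt2$, the eigenvalue of the first summand along $(1,-1)$ diverges, while the one along $(1,1)$ tends to $1/\sqrt2$. Hence $\lambda\to1/\sqrt2+1/2=1/\theta_*$. Given $\theta>\theta_*$, choose $a$ close to $1/\sqrt2$ and then $z$ small. We obtain $\lambda>1$, so $D'$ is an explanation. We also obtain $\theta\lambda>1$, as required.

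In the same limit, the ratios of the diagonal entries of $\Theta$ tend to $1$. Standardizing therefore changes $\delta_+/\lambda$ by a factor tending to $1$ for both explanations. So the example works on either scale. □

### A.4 PROOF OF THEOREM 3

*Proof.* Work on $\mathcal E$. Fix a node $u$ that lies in no triangle. Let $N$ be its set of neighbors and $Z_*$ the set of nodes within distance two of $u$, so that $|Z_*|\le k$.

For $j\in N\cup\{u\}$, column $j$ of $\Omega$ is supported in $Z_*$. Let $Z\supseteq Z_*$, and let $D^0$ be diagonal with entries in $[0,\delta_{\max}]$ and equal to $D$ on $Z_*$. Then
$$(\Theta-D^0)_{ZZ}\,\Omega_{Z,j}=e_j\qquad\text{for }j\in N\cup\{u\}.\tag{14}$$
So these columns of $((\Theta-D^0)_{ZZ})^{-1}$ agree with those of $\Omega$.

*The true neighborhood is accepted.* Take $D^0$ to vanish outside $Z_*$, and round it down to the grid to obtain $D'$. For $|Z|\le2k$, the matrices $(\hat\Theta-D')_{ZZ}$ and $(\Theta-D^0)_{ZZ}$ differ by at most $2\epsilon$ in norm. Their inverses have norms at most $2L_0$ and $L_0$, so the inverses differ by at most $4L_0^2\epsilon$. Since $\Omega_{NN}$ is diagonal, (14) shows that $(N,Z_*,D')$ is accepted. Hence $\hat N(u)\subseteq N$, which proves (a).

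*Every accepted set contains the strong neighbors.* Let $(R,Z_0,D')$ be accepted and put $Z=Z_0\cup Z_*$. We apply Lemma 2 on the node set $Z$ with
$$\Sigma_0=\Theta_{ZZ}-\lambda_0I,\qquad S=\lambda_0I-D_{ZZ},\qquad S'=\lambda_0I-D'_{ZZ}.$$
By (14), $u$ has neighbors $N$ and lies in no triangle in the graph of $(\Sigma_0+S)^{-1}$. Moreover,
$$e^{2g}\le\frac1{1-\theta}<\rho,\qquad L\|T\|\le\frac\theta{1-\theta}<5 .$$
The inverse of $\Sigma_0+S'$ is within $2L_0^2\epsilon$ of $\hat\Omega^Z$. By the acceptance rule, each of the two norms on the right of (2) is at most $10L_0^2\epsilon$. Since $L_0\le\rho/\lambda_0$, we obtain $\|\Omega_{N\setminus R,u}\|\le C_\theta\epsilon/\lambda_0^2$.

Thus every $v$ with $|\Omega_{uv}|>C_\theta\epsilon/\lambda_0^2$ lies in $\hat N(u)$. Applying this at both endpoints proves (b). □

### A.5 PROOF OF THEOREM 4

*Proof.* On $\mathcal E$ we have $\|\hat\Theta-\Theta\|_{\max}\le\epsilon$. Put $r=\Delta+1$. Every column of $\Omega$ has $\ell_1$ norm at most $m$.

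*A grid point near $\delta$ is accepted.* Let $d$ be the grid point in $(\delta-\epsilon,\delta]$. Then $\|\hat\Theta-dI-\Sigma\|_{\max}\le2\epsilon$, so the columns of $\Omega$ are feasible in Step 1. Any feasible $\hat\omega_j$ satisfies $\|\Sigma\hat\omega_j-e_j\|_\infty\le4m\epsilon$, and hence $\|\hat\omega_j-\Omega e_j\|_\infty\le4m^2\epsilon$.

After thresholding, $G(\tilde\Omega)$ is a subgraph of $G$, and each column of $\tilde\Omega-\Omega$ has $\ell_1$ norm at most $8rm^2\epsilon\le1/(2K)$. This gives the eigenvalue condition. It also gives
$$\|(\hat\Theta-dI)\tilde\Omega-I\|_{\max}\le2m\epsilon+2K\cdot8rm^2\epsilon\le18m^3\epsilon .$$
So $d$ is accepted, and $\hat E\subseteq E$.

*Accepted matrices are close to exact explanations.* Let $d$ be any accepted value, with matrix $\tilde\Omega$. Put $t=\delta-d$ and $\Sigma'=\Sigma+tI$. The columns of $\tilde\Omega$ have $\ell_1$ norm at most $2m$, so $\|\Sigma'\tilde\Omega-I\|_{\max}\le20m^3\epsilon$. Consider
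$$\Xi=\Omega(\Sigma'\tilde\Omega-I)=\tilde\Omega+t\Omega\tilde\Omega-\Omega .$$
Its entries are at most $20m^4\epsilon$ in absolute value, and it has at most $r^2$ nonzero entries in each row and column. Hence $\|\Xi\|\le20r^2m^4\epsilon$ and
$$\|\Sigma'-\tilde\Omega^{-1}\|=\|\Sigma\,\Xi\,\tilde\Omega^{-1}\|\le40m^6\epsilon\le1/(4K).$$
The eigenvalues of $\Sigma'$ therefore lie in $[1/(4K),3K]$. It follows that
$$\|I+t\Omega\|\le3K^2,\qquad\|\Omega'-\tilde\Omega\|\le320K^2m^6\epsilon .$$
By Lemma 1, if $G(\tilde\Omega)$ omits an edge of $G$, then some edge satisfies $|\Omega_{uv}|\le Cm^{12}\epsilon$. Under the stated lower bound on the edge strengths, every accepted graph thus contains $G$, and $\hat E=E$. □
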